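# From cube root to square root: a uniform law for the information-optimal thresholds of log-concave signals with a binary output

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is compressed into $M$ states so as to retain the most information about a binary variable. High-rate theory predicts a threshold density $q^{1/3}$, where $q$ is the prior times the Fisher information. I show that this prediction is not uniform in the prior, even for Gaussian signals with a logistic response, and determine the law that is. Whenever $q$ is log-concave in the log-odds, the optimal bin width $\Delta$ follows $q\,\Delta[(\Delta/2)\coth(\Delta/2)-1]=\text{const}$. For every $M\ge2$, this fixes all thresholds and the retained information to within $C[\ln M+\ln^*(1/p)]$ bins. Here $C$ is an absolute constant, $p$ is the Bayes error up to a factor two, and $\ln^*$ is the iterated logarithm. The law interpolates between a cube root and a square root, and neither error term can be dropped. For an unbiased Gaussian signal of sensitivity $\lambda\ge1$, with $\max(2,\ln^*\lambda)\le M\le e^\lambda$, the cube-root formula underestimates the required number of states by $\ln^*\lambda+O(1)$.

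---

How many readout states does a sensor need, and where should it place its thresholds? The question arises whenever a signal $X$ is reduced to a discrete variable $Z$ that must stay informative about an output $Y$, as in the information bottleneck and its deterministic version [1–3]. Berx [4] studied it for a fluctuating signal that drives a two-state system. The central result of that work is a high-rate argument that, for a large fixed number of states, the thresholds have density $[P\,\mathcal I_F]^{1/3}$, with $P$ the prior and $\mathcal I_F$ the Fisher information. The numerics suggested that this law is universal and already useful for the few states available to biological encoders.

The cube root goes back to Panter and Dite for squared error [5,6], and fine quantisation for detection was analysed by Poor [7]. Rigorous versions exist for companders under Kullback–Leibler loss [8] and for Bregman divergences [9]. For the present loss, the latter requires posteriors bounded away from 0 and 1. These limit theorems fix the prior and then let the number of states diverge, so they do not say when the law sets in. Bounds valid for every number of states [10,11] give worst-case orders of magnitude and do not locate the thresholds.

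In this work I determine the thresholds and the retained information for every number of states, with sharp orders of error that are uniform over all log-concave priors, biases and sensitivities. The cube root turns out to be one limit of the answer.

Let $t$ be the log-odds of $Y=1$ given $X$, and suppose that it has a density $P$. The response is $w(t)=1/(1+e^{-t})$, and the Fisher information about $t$ is $w'=w(1-w)$. Define
$$q=Pw',\qquad p=\int q\,dt,\qquad s=\frac{p}{\sup q},\qquad \Omega=\int q^{1/3}dt .$$
The number $p$ lies between half the Bayes error and the Bayes error, and $s$ is the width of the informative range of log-odds. In Ref. [4], $t=\kappa+\lambda u$ for a standardised signal $u$, bias $\kappa$ and sensitivity $\lambda$.

**I assume throughout that $q$ is log-concave.** This holds for every log-concave prior and all $\kappa$ and $\lambda\neq0$. It therefore covers the Gaussian prior of Ref. [4] and its shot-noise priors with parameter $\mu\ge1$, which are differences of Gamma variables of shape $\mu$. It also covers logistic responses to log-concave signals in any dimension, and the binary-input Gaussian channel at any signal-to-noise ratio.

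The information lost by the best encoder with $M$ states is, in nats,
$$\ell_M=I(X;Y)-\max_{|Z|\le M}I(Z;Y).$$
The maximum is attained by cutting the log-odds axis into intervals $i_1,\dots,i_M$ [3,12]. To describe them, set
$$\phi(h)=\ln\frac{\sinh(h/2)}{h/2},\qquad G(h)=h^2\phi'(h)=h\Big(\frac h2\coth\frac h2-1\Big).$$
For real $N>0$, define a local bin width $\Delta(t)$, a threshold density $\rho_N=1/\Delta$ and a predicted loss $\mathcal E(N)$ by
$$\boxed{\,q(t)\,G(\Delta(t))=\alpha\,},\qquad \int\rho_N\,dt=N,\qquad \mathcal E(N)=\int q\,\phi(\Delta)\,dt. \tag{1}$$
The normalisation determines the constant $\alpha$. Let $\ln^*x$ be the number of times the logarithm must be applied to bring $x$ to at most 1.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $q$ be log-concave, let $M\ge2$, and put $\delta=C[\ln M+\ln^*(1/p)]$. Every optimal partition into $M$ intervals satisfies*
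$$\sum_{k=1}^M\Big|\int_{i_k}\rho_M\,dt-1\Big|\le\delta. \tag{2}$$
*Moreover,*
$$\mathcal E(M+C\ln M)\le\ell_M\le\mathcal E(M-\delta), \tag{3}$$
*where the upper bound applies if $M>\delta$.*

By (2), the $k$th threshold lies within $\delta$ bins of its predicted position, for all $k$ at once. By (3), inverting one explicit integral gives the number of states needed for a prescribed loss, to the same accuracy.

The function $G$ behaves as $h^3/12$ for narrow bins and as $h^2/2$ for wide ones. The ratio $M/s$ decides which form applies. Write $\pi_\beta$ for the probability measure with density proportional to $q^\beta$.

**Corollary.** *In the setting of Theorem 1,*
$$\sum_k\big|M\pi_{1/3}(i_k)-1\big|\le\delta+Cs,$$
*and, if $M\le s$,*
$$\sum_k\big|M\pi_{1/2}(i_k)-1\big|\le\delta+CM^2/s .$$

The cube-root law thus holds once $M\gg 1+s+\ln^*(1/p)$. An unbiased symmetric log-concave prior has $s\le4$, and a Gaussian prior has $s\le\sqrt{2\pi}\,\lambda$ at any bias. This is consistent with the early onset seen in Ref. [4].

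When one output state is rare, $s$ can be large and the exponent changes. Take a Gaussian signal with $\kappa=2\lambda^2$ and $\lambda\to\infty$. Then $q\propto w^2e^{-(u+\lambda)^2/2}$, with $w\to1$ at fixed $u+\lambda$. Hence $s\sim\sqrt{2\pi}\,\lambda$ and $\ln^*(1/p)=\ln^*\lambda+O(1)$. For $\ln^*\lambda\ll M\ll\lambda$, the Corollary shows that the thresholds in $u+\lambda$ become normally distributed with variance 2. The cube-root law predicts variance 3, so it fails here although $M\to\infty$.

The reason is that across a wide bin the prior piles up at the end where the rare state is least likely. The centroid sits near that end, and the loss grows linearly with the distance from it. Quantisation under such a one-sided loss has been studied in its own right [13]. Here it emerges from mutual information, and (1) joins it to the quadratic regime.

Both error terms in Theorem 1 are necessary.

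**Theorem 2.** *All implied constants below are absolute.*

*(a) For a Gaussian prior with $\kappa=0$ and $\lambda\ge1$, and for $\max(2,\ln^*\lambda)\le M\le e^\lambda$,*
$$M=\sqrt{\frac{\Omega^3}{24\,\ell_M}}+\ln^*\lambda+O(1). \tag{4}$$

*(b) For every $M\ge2$ there is a log-concave prior with $\ell_M=\mathcal E\big(M+\tfrac13\ln M+O(1)\big)$, for which the sum in (2) is at least $\tfrac16\ln M-O(1)$.*

The first term in (4) is the cube-root prediction. The additional states lie in the tails, where the output is almost certain and an efficient encoder spaces its thresholds like a tower of exponentials. In this example $1/p$ is of order $\lambda$. Since $\mathcal E(N)\le\Omega^3/(24N^2)$ for every prior, (4) shows that the iterated logarithm cannot be removed from (3).

In conclusion, for a binary output and log-concave $q$, the single relation (1) governs optimal thresholds at every number of states, up to the errors in Theorem 1. It reduces to the cube root when the states outnumber the units of informative log-odds, and to a square root in the opposite case. Three limitations remain. The constant $C$ is not optimised or evaluated, so the theorem does not certify numerical values at, say, $M=5$. Shot noise with $\mu<1$ is not covered. Finally, the cost here is the number of states, as in the derivation of the cube-root law in Ref. [4], and the entropy-constrained front is a different problem.

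---

# Supplemental Material

The sections below (i) replace the constraint on $M$ by a price per bin, (ii) estimate the loss of one bin, (iii) prove Theorem 1 and the Corollary, and (iv) prove Theorem 2. The letters $c,C$ denote positive absolute constants whose values may change, and $\asymp$ means equality up to such factors. All intervals are taken inside the support of $q$. Put $T_0=0$ and $T_{j+1}=e^{T_j}$, so that $\ln^*x$ is the least $j$ with $T_{j+1}\ge x$.

## I. Reduction to a price per bin

The Kullback–Leibler divergence between Bernoulli laws with log-odds $t$ and $\theta$ is
$$D(t,\theta)=\int_\theta^t(r-\theta)\,w'(r)\,dr .$$
An encoder loses $\mathbb E\,D(t,\theta_Z)$, where $\theta_Z$ is the log-odds given $Z$. Sending each $t$ to its nearest centroid can only reduce the loss. The resulting bins are intervals, because $D(t,\theta)-D(t,\theta')$ is affine in $w(t)$. A bin $B$ loses
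$$\ell(B)=\min_\theta\int_Bq(t)\int_\theta^t(r-\theta)\frac{w'(r)}{w'(t)}\,dr\,dt. \tag{S1}$$
The minimiser lies in $B$, since $w(\theta)$ is the prior mean of $w$ on $B$. The loss is continuous in the endpoints and strictly decreases when a bin is split. Optimal partitions therefore exist, and $\ell_M$ is strictly decreasing.

The sequence $\ell_M$ is convex, by a standard argument [14,15] that I recall. The derivative $\partial_b\ell([a,b])=P(b)D(b,\theta)$ decreases with $a$, because $\theta$ increases with $a$ and stays below $b$. Hence, for $a\le a'\le b'\le b$,
$$\ell([a,b'])+\ell([a',b])\le\ell([a,b])+\ell([a',b']).$$
Take optimal edges $a_0<\dots<a_{M-1}$ and $b_0<\dots<b_{M+1}$ for $M-1$ and $M+1$ bins. Let $k\ge1$ be least with $b_{k+1}\le a_k$. Then $[b_k,b_{k+1}]\subset[a_{k-1},a_k]$. Exchanging the tails of the two sequences there gives two partitions into $M$ bins, so $2\ell_M\le\ell_{M-1}+\ell_{M+1}$.

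Fix a price $\alpha>0$, and write
$$Q=q/\alpha,\qquad y=\ln Q,\qquad L(B)=\ell(B)/\alpha,\qquad F(A)=\min\sum_B\,[L(B)+1].$$
The minimum is over finite partitions of the interval $A$ into intervals. Without an argument, $F$ refers to the whole support.

By convexity, every optimal $M$-bin partition attains $F$ at the *supporting price* $\alpha=\ell_M-\ell_{M+1}$. Any run of consecutive bins of a minimiser is a minimiser for its union. For adjacent intervals,
$$F(A)+F(A')-1\le F(A\cup A')\le F(A)+F(A'). \tag{S2}$$

## II. The loss of a single bin

**Local functions.** The function $\phi$ is the cumulant generating function of the uniform law on $[-\frac12,\frac12]$. It is therefore even, with $\phi''>0$, $\phi''(0)=\frac1{12}$ and $|\phi'''|+|\phi''''|\le C\phi''$. Also $\phi'(h)/h=\sum_{j\ge1}2/(h^2+4\pi^2j^2)$ decreases for $h>0$. Put
$$f(h)=h\phi(h),\qquad g(h)=h\,[\phi'(h)-h/12].$$
These facts, together with the expansions of $\phi$ at $0$ and $\infty$, give
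$$2\le\frac{hG'}G\le3,\quad \frac12\le\frac fG\le1,\quad G\asymp\min(h^2,h^3),\quad |g|\le C\min(h^2,h^4),\quad |g'|\le Ch\phi'.$$

Let $\Delta$ solve $Q\,G(\Delta)=1$, and put $\rho=1/\Delta$ and $N=\int\rho$. The *mass* of an interval will mean the integral of $\rho$ over it. Then
$$\frac13\le\frac{d\ln\rho}{dy}\le\frac12,\qquad Q\asymp\max(\rho^2,\rho^3). \tag{S3}$$

Define two functions of $y$:
$$\Phi=\min_{h>0}\,[Q\phi(h)+1/h],\qquad \chi=Q\,g(\Delta).$$
The minimum is attained at $h=\Delta$, so $\Phi_y=Q\phi(\Delta)$. It follows that
$$\Phi+|\Phi_y|+|\Phi_{yy}|\le C\rho,\qquad |\chi|\le C\min(1,\Delta),\qquad |\chi_y|\le C. \tag{S4}$$
Pointwise minimisation also gives
$$\alpha\int\Phi\,dt=\mathcal E(N)+\alpha N\le\mathcal E(N')+\alpha N'\quad\text{for all }N'>0. \tag{S5}$$
For the same reason, $\mathcal E(N)$ is the minimum of $\int q\,\phi(1/\tilde\rho)$ over densities $\tilde\rho$ of total mass $N$. Since $\phi(h)\le h^2/24$, this proves $\mathcal E(N)\le\Omega^3/(24N^2)$.

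**An exactly solvable kernel.** The inner integral in (S1) is nonnegative. Changing $q$ or the ratio $w'(r)/w'(t)$ by a bounded factor on $B$ therefore changes the loss by at most that factor.

Replace the ratio by $e^{\nu(t-r)}$ with $\nu>0$. The inner integral becomes $[e^{\nu(t-\theta)}-1-\nu(t-\theta)]/\nu^2$, and the minimiser still lies in $B$. The loss becomes
$$L_\nu(B)=\nu^{-2}\big[\ln\langle e^{\nu t}\rangle-\nu\langle t\rangle\big]\int_BQ, \tag{S6}$$
where $\langle\cdot\rangle$ is the average over $B$ with weight $Q$. If $B$ has width $h$ and midpoint $\bar t$, and $Q=Q(\bar t)e^{v(t-\bar t)/h}$ on $B$, then
$$L_\nu(B)=Q(\bar t)\,h\,e^{\phi(v)}\int_0^h(h-r)\,\phi''(v+\nu r)\,dr. \tag{S7}$$

Since $w'=e^{-t}w^2$, every bin in $[0,\infty)$ satisfies $\frac14L_1\le L\le4L_1$. In particular, if its width $h$ is finite,
$$\tfrac14f(h)\inf_BQ\le L(B)\le4f(h)\sup_BQ. \tag{S8}$$

**Pieces.** Cut the support at $0$ and at a maximum of $q$. This leaves at most three *pieces*, on each of which $q$ is monotone. By the symmetry $t\to-t$, any given piece $J$ may be assumed to lie in $[0,\infty)$.

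Let $x(t)$ be the mass between $t$ and the end of $J$ where $q$ is smallest. Let $N_J$ be the mass of $J$, and put
$$d=\min(x,N_J-x),\qquad \gamma=dy/dx=|y'|\Delta .$$
By concavity of $y$, the function $\gamma$ is nonincreasing in $x$. Concavity and (S3) also give $\rho(t')\le\rho(t)e^{-|y'(t)||t'-t|/3}$ for $t'$ between $t$ and the low end. Integrating over $t'$ yields
$$\gamma\le3/x,\qquad\text{and hence}\qquad Q(x')/Q(x)\le(x'/x)^3\quad(x'\ge x). \tag{S9}$$

Set $\Theta=\ln(2+N)+\ln^*(1/p)$.

**Lemma 1.**

*(a) An interval in a piece, with mass at most $m$ and with $x\ge x_0>0$, has $L$ bounded by a function of $m$ and $x_0$ alone.*

*(b) Every bin of a partition attaining $F$ has mass at most an absolute constant $K\ge1$.*

*(c) The part $\{x\le1\}$ of a piece has $F\le C\Theta$.*

*Proof.* (a) The width is at most $m\sup\Delta$. By (S8), (S9) and $Qf(\Delta)\le1$, we get $L\le4(1+m/x_0)^3\max(1,m^3)$.

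(b) Suppose a bin has mass above $6m$, with $m$ a positive integer. It then contains an interval $A$ of mass $m$ that lies in one piece and has $x\ge m$. On $A$, the function $Q$ varies by a factor of at most 8.

From (S8), $f(mh)\ge m^2f(h)$ and $Qf(\Delta)\ge\frac12$, we get $L(A)\ge m^2/64$. Cutting $A$ into bins of unit mass gives $F(A)\le33m$. Now replace the original bin by an optimal partition of $A$ and the two remnants. Minimality forces $L(A)\le F(A)+1$, which bounds $m$.

(c) Let $t_0$ be the end of $\{x\le1\}$ where $q$ is largest, and put $z=|t-t_0|$. Monotonicity gives $z\rho(t)\le1$ on this set. For $t\le t_1:=t_0+1$, the kernel with $\nu=1$ and $\theta=t_0$ is at most $\min(z,z^2)$. By (S3), the single bin $\{x\le1,\ t\le t_1\}$ therefore has $L\le C\int\rho\le C$. This finishes the proof unless $q$ decreases on the piece and the support extends beyond $t_1$.

In that case $\rho\le1$ and $\sqrt Q\asymp\rho$ beyond $t_1$. Put $\bar Q(t)=\int_t^\infty Q$ and $\tau=\bar Q(t_1)/Q(t_1)$. Since $Q$ decreases and $\bar Q$ is log-concave,
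$$\tau\bar Q(t_1)\le\Big(\int_{t_1}^\infty\sqrt Q\Big)^2\le C,\qquad \bar Q(t_1+\tau z)\le\bar Q(t_1)e^{-z}.$$
Place edges at $t_1+\tau T_j$. Taking $\theta$ at its right end, the $j$th bin has
$$L\le4\tau T_{j+1}\bar Q(t_1)e^{-T_j}\le C.$$

It remains to stop this sequence. Consider a final bin starting at $b=t_1+\tau T_j$. Since $qe^t\le P$, formula (S6) gives
$$\alpha L\le4\alpha\bar Q(b)\ln\frac1{\alpha\bar Q(b)}\le4\sqrt{\alpha\bar Q(b)}.$$
The rate $Q/\bar Q$ is at least $1/s$ from the maximum of $q$ onwards, so $\alpha\bar Q(t_1)\le e^{-1/s}$. By (S3), $\rho/\sup\rho\ge q/\sup q$, and therefore
$$\sup\rho\le N/s. \tag{S10}$$
Applying (S3) to $\sup Q=p/(s\alpha)$ now gives $1/\alpha\le(C/p)(N^2/s+N^3/s^2)$. The quantity $e^{-1/(2s)}(s^{-1}+s^{-2})$ is bounded, so the final bin has
$$L\le Cp^{-1}(2+N)^3e^{-T_j/2}.$$
This is at most $C$ for some $j\le C\Theta$. ∎

The next lemma subtracts a telescoping term from the cost of a bin, as in the effective-potential method for Frenkel–Kontorova chains [16]. For $B=[a,b]$ in a piece, define
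$$V(B)=\int_B\Phi\,dt+\int_{y(a)}^{y(b)}\chi\,dy,\qquad \varepsilon(B)=\int_B\frac{dx}{d^2}+\operatorname{osc}_B\gamma ,$$
where $dx=\rho\,dt$ and the oscillation is taken over the interior of $B$. The function $V$ is additive. By (S9) and the monotonicity of $\gamma$, disjoint bins in a piece with $d\ge S$ have total $\varepsilon$ at most $5/S$.

**Lemma 2.** *If $B$ has mass $m\le K$ and $d\ge1$ on $B$, then*
$$c(m-1)^2-C\varepsilon(B)\le L(B)+1-V(B)\le C(m-1)^2+C\varepsilon(B).$$

*Proof.* By (S9), each of $Q$, $\Delta$ and $d$ varies by a bounded factor on $B$. Put $h=b-a$ and $v=y(b)-y(a)$. I first show that
$$v^2+h\operatorname{osc}_By'+h^2e^{-a}\le C\varepsilon(B). \tag{S11}$$
The first term is bounded by (S9) and the Cauchy–Schwarz inequality. For the second, $h\le C\inf_B\Delta$, and $|y'|$ and $\Delta$ increase in the same direction. For the third, move left from $a$ through mass $d(a)$. This stays inside the piece, and $Q\le8Q(a)$ along the way. Hence $a\ge d(a)\Delta(a)/\sqrt8$, so $h^2e^{-a}\le Ch^2/a^2\le Cm^2/d(a)^2$.

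By (S11), replacing $y$ on $B$ by $y(\bar t)+v(t-\bar t)/h$ changes $L$ by a factor $1+O(\varepsilon)$. Replacing the kernel by the one with $\nu=1$ does the same, as two cases show.

- If $h\ge1$, use $w(b)/w(a)\le1+e^{-a}$.
- If $h<1$, first take $\nu=\tanh(\bar t/2)$. Since $(\ln w')''=-2w'$, this costs a relative error $O(h^2e^{-a})$. Next use $1-\nu\le2e^{-a}$ and $\phi'''(z)=O(|z|)$ in (S7). Changing $\nu$ to 1 costs a relative error $O(e^{-a}h(|v|+h))=O(\varepsilon)$.

From now on, evaluate $Q,\Delta,\Phi,\chi$ at $\bar t$. The ratio $\zeta=h/\Delta$ is bounded, and $m=\zeta+O(|v|)$. Expanding (S7) in $v$, with $|\phi'''|+|\phi''''|\le C\phi''$ and $Qf(h)\le C$, gives
$$L(B)=Qf(h)+v\,Qg(h)+O(\varepsilon).$$
By (S4) and (S11), $V(B)=h\Phi+v\chi+O(\varepsilon)$, because the linear part of $y-y(\bar t)$ integrates to zero over $B$. Subtracting,
$$L+1-V=W(\zeta)+v\,Q\,[g(\zeta\Delta)-g(\Delta)]+O(\varepsilon),\qquad W(\zeta)=Qf(\zeta\Delta)+1-\zeta\Delta\Phi .$$

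The definition of $\Phi$ gives $W(1)=W'(1)=0$. The second derivative $W''=f''(\zeta\Delta)/\phi'(\Delta)$ lies between $2\min(1,\zeta)$ and $3\max(1,\zeta)$. Thus $W\asymp(\zeta-1)^2$. The middle term is $O(|v||\zeta-1|)$ by the bound on $g'$. It is therefore at most $W/2+Cv^2$ in absolute value. Finally, replace $\zeta$ by $m$ using $(m-\zeta)^2\le C\varepsilon$. ∎

## III. Proof of the threshold law

Take any price $\alpha$ and any partition attaining $F$. Let its bins have masses $m_k$.

In each piece, for every power of two $S$ with $4K\le S\le N_J/4$, mark one edge with $x\in[S,S+K]$ and one with $N_J-x\in[S,S+K]$. Such edges exist by Lemma 1(b). Consecutive marks in a piece bound a *block*. Each block has a scale $S$ such that $d\ge S$ on the block and its mass lies in $[3S/4,8S]$. Each scale occurs at most twice per piece, so there are at most $C\ln(2+N)$ blocks.

The rest of the support consists of at most four *gaps*. Each gap is a union of bins and has bounded mass. By Lemma 1(a,c) and (S2), each has $F\le C\Theta$, and so contains at most $C\Theta$ bins.

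Consider a block of mass $m$ and scale $S$. Cut it into $\lceil m\rceil$ bins of equal mass. By Lemma 2, this costs at most $V(\text{block})+C/S$. The actual bins do at least as well, so the lower bound in Lemma 2 yields
$$|F(\text{block})-V(\text{block})|\le C/S,\qquad \sum_{\text{block}}(m_k-1)^2\le C/S .$$
At most $C$ of these bins have mass below $\frac12$, so the block has at most $CS$ bins. The Cauchy–Schwarz inequality then gives $\sum_{\text{block}}|m_k-1|\le C$.

Summing over blocks and gaps,
$$\sum_k|m_k-1|\le C\Theta,\qquad \sum_k(m_k-1)\le C\ln(2+N), \tag{S12}$$
$$F-\int\Phi\,dt=\sum_{\text{gaps}}F(\text{gap})+\sum_{\text{blocks}}\int\chi\,dy+O(1). \tag{S13}$$
By (S4) and (S9), each integral of $\chi$ is bounded. Hence
$$-C\ln(2+N)\le F-\int\Phi\,dt\le C\Theta. \tag{S14}$$

**Proof of Theorem 1.** Apply these estimates to an optimal $M$-bin partition at its supporting price. The second inequality in (S12) reads $N-M\le C\ln(2+N)$. So $N\le CM$, and $\Theta\le C[\ln M+\ln^*(1/p)]$.

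The difference $\rho_N-\rho_M$ has constant sign. Its $L^1$ norm is therefore $|N-M|$, which is at most $\sum_k|m_k-1|$. Together with (S12), this proves (2).

If the constant in $\delta$ is large enough and $M>\delta$, then (S14) and (S5) give
$$\ell_M+\alpha M=\alpha F\le\mathcal E(M-\delta)+\alpha(M-\delta)+\alpha\delta .$$
This is the upper bound in (3).

For the lower bound, choose the price for which $N=M+C'\ln M$. Then
$$\ell_M+\alpha M\ge\alpha F\ge\mathcal E(N)+\alpha\,[N-C\ln(2+N)].$$
For a large absolute constant $C'$, the bracket is at least $M$ for all $M\ge2$. ∎

**Proof of the Corollary.** The expansion of $\phi$ at zero and (S3) give
$$\big|\rho-(Q/12)^{1/3}\big|+\big|\Phi-\tfrac32(Q/12)^{1/3}\big|\le Ce^{-|y|/3}.$$
By concavity, each set $\{j\le y\le j+1\}$ is no longer than $\{q\ge e^{-1}\sup q\}$, whose length is at most $es$. With $N_3=\Omega(12\alpha)^{-1/3}$, it follows that
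$$\|\rho-N_3\pi_{1/3}\|_1\le Cs,\qquad \Big|\int\Phi\,dt-\tfrac32N_3\Big|\le Cs. \tag{S15}$$

Similarly, the expansion at infinity gives $|\rho-(Q/2)^{1/2}|\le CQ$. If $N=M\le s$, then (S10) and (S3) give $\int Q=s\sup Q\le CM^2/s$.

In either case, a bound $\|\rho_M-a\pi\|_1\le\eta$ implies $|a-M|\le\eta$, and hence $\|\rho_M-M\pi\|_1\le2\eta$. Combining this with (2) proves both claims. ∎

## IV. Necessity of the two error terms

**Proof of Theorem 2(a).** Here $q$ is even, $s\le4$ and $N_3^3\asymp Q(0)$. Consider prices with $N_3\le Ce^\lambda$. I claim that
$$F=\tfrac32N_3+\ln^*\lambda+O(1)\quad\text{if }Q(0)\ge1,\qquad F\le\ln^*\lambda+C\quad\text{if }Q(0)<1. \tag{S16}$$

Let $t_0\ge0$ solve $Q(t_0)=1$, with $t_0=0$ if $Q(0)<1$. Since $Q(t)\le4Q(0)e^{-t}$, we have $t_0\le C\lambda$. In terms of $z=t-t_0\ge0$,
$$Q\le4e^{-z-z^2/(2\lambda^2)},\qquad\text{and}\qquad Q\ge ce^{-z}\ \text{ for }z\le\lambda\ \text{ if }Q(0)\ge1.$$

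*Upper bound for a tail.* For a bin $z\in[a,a+h]$ with $1\le h\le\infty$, put the centroid at $z=a+\ln\min(h,\lambda)$ in the kernel with $\nu=1$. This gives
$$L\le Ce^{-a}[1+\ln\min(h,\lambda)].$$
Place edges at $z=2T_{2j}$, stopping at the first $j$ with $T_{2j+2}\ge\lambda$. The $j$th bin, including the last, has $L\le C/T_{2j+1}$, and these bounds are summable. Hence $F([t_0,\infty))\le\frac12\ln^*\lambda+C$. This proves the second part of (S16).

*Lower bound for a tail.* Let $Q(0)\ge1$. By (S6), applied to the minorant $ce^{-z}$, a bin $[a,a+h]\subset[0,\lambda]$ with $h\ge e^2$ has $L\ge ce^{-a}\ln h$.

Suppose that $k$ bins with total loss $R$ partition $[0,\lambda]$. Their edges satisfy
$$z_{j+1}\le z_j+e^2+\exp(CRe^{z_j}).$$
The shifted edges $\zeta_j=z_j+3+\ln(1+CR)$ then obey $\zeta_{j+1}\le\exp(\exp\zeta_j)$. Therefore
$$\ln^*\lambda\le2k+\ln^*\zeta_0\le2k+R+C.$$
With the upper bound, this shows $F([t_0,\infty))=\frac12\ln^*\lambda+O(1)$.

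*The bulk.* If $Q(0)\ge1$, the bounds on $Q$ give $x(t_0)\asymp1$. By (S9), $\Delta\le C$ on all blocks. Since $d\ln\Delta/dy\le-\frac13$, the integrals of $\chi$ in (S13) sum to $O(1)$. By Lemma 1(a) and (S2), the gaps contribute $2F([t_0,\infty))+O(1)$. With (S15), this completes the proof of (S16).

Now put $M_3=\sqrt{\Omega^3/(24\ell_M)}$, so that $\ell_M/\alpha=N_3^3/(2M_3^2)$. At the supporting price, $N_3\le N+C\le CM\le Ce^\lambda$. By (S16),
$$M+\frac{N_3^3}{2M_3^2}\le\tfrac32N_3+\ln^*\lambda+C.$$
The arithmetic–geometric mean inequality gives $\frac32N_3\le M_3+N_3^3/(2M_3^2)$. Hence $M\le M_3+\ln^*\lambda+C$.

Conversely, choose the price with $N_3=M_3$, so that $F\le M+M_3/2$. By (S14) and (S15), $M_3\le M+C\ln(2+M_3)$. Thus $M_3\le CM$, and (S16) applies. If $Q(0)\ge1$, it gives $M\ge M_3+\ln^*\lambda-C$. If $Q(0)<1$, then $M_3\le C$, and the same inequality follows from $M\ge\ln^*\lambda$. ∎

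**Proof of Theorem 2(b).** Take $P\propto e^{(1+1/\Lambda)t}$ on $[0,\Lambda^2]$, and let $\Lambda\to\infty$ at fixed $M$. With $\xi=(t-\Lambda^2)/\Lambda$, we have $q=q_0e^\xi w^2$ for a constant $q_0$. For a bin $a\le\xi\le b$,
$$\frac{\ell(B)}{q_0\Lambda^2}\to\int_a^b(b-\xi)e^\xi\,d\xi, \tag{S17}$$
uniformly in $-\infty\le a\le b\le0$.

To see the upper bound in (S17), put $\theta$ at the right end in (S1) and use $w\le1$. For the lower bound, restrict the bin to $\xi\ge-R$. This changes the limit by at most $(1+R)e^{-R}$, and $w\to1$ uniformly on that range. Then apply (S6) with $\nu=1$. Since $q$ increases, $\ln\langle e^t\rangle$ lies within $O(\ln\Lambda)$ of the right end. Finally let $R\to\infty$.

By (S10), $\inf\Delta\to\infty$ at fixed $N$. So $\rho_N\,dt\to\frac N2e^{\xi/2}d\xi$ in total variation, and $\mathcal E(N)/(q_0\Lambda^2)\to2/N$.

The limit problem has a minimiser $-\infty=\xi_0<\xi_1<\dots<\xi_M=0$, with distinct edges because splitting a bin lowers the loss. Stationarity in $\xi_k$ shows that the widths $h_k=\xi_k-\xi_{k-1}$ obey
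$$h_1=\infty,\qquad h_{k+1}=1-e^{-h_k}.$$
The minimiser is therefore unique, and the optimal edges at finite $\Lambda$ converge to it. Summation by parts gives its loss as
$$1-\sum_{k<M}h_{k+1}e^{\xi_k}=1-e^{\xi_{M-1}}=h_{M+1}.$$

From $2/h_{k+1}=2/h_k+1+h_k/6+O(h_k^3)$ for $k\ge2$, one obtains $2/h_k=k+\frac13\ln k+O(1)$. Comparing $h_{M+1}$ with $2/N$ proves the claim about $\ell_M$ for large $\Lambda$.

Summing the widths also gives
$$\frac{\xi_k}2=\ln\frac kM+\frac{\ln k}{3k}-\frac{\ln M}{3M}+O(1/k).$$
At $k=\lfloor M/2\rfloor$, the predicted number of bins to the left of the $k$th edge is thus $Me^{\xi_k/2}=k+\frac16\ln M+O(1)$. This gives the lower bound on the sum in (2). ∎

## References

1. N. Tishby, F. C. Pereira and W. Bialek, The information bottleneck method, arXiv:physics/0004057.
2. D. J. Strouse and D. J. Schwab, Neural Comput. **29**, 1611 (2017).
3. M. Tegmark and T. Wu, Entropy **22**, 7 (2020).
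4. J. Berx, Geometry and universal scaling of Pareto-optimal signal compression, arXiv:2511.04329.
5. P. F. Panter and W. Dite, Proc. IRE **39**, 44 (1951).
6. S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions* (Springer, 2000).
7. H. V. Poor, IEEE Trans. Inf. Theory **34**, 960 (1988).
8. A. Adler, J. Tang and Y. Polyanskiy, Efficient representation of large-alphabet probability distributions, arXiv:2205.03752.
9. G. Boutoille and G. Pagès, Zador theorem for optimal quantization with respect to Bregman divergences, arXiv:2604.02354.
10. A. Kartowsky and I. Tal, IEEE Trans. Inf. Theory **65**, 917 (2019).
11. A. Bhatt, B. Nazer, O. Ordentlich and Y. Polyanskiy, Information-distilling quantizers, arXiv:1812.03031.
12. B. M. Kurkoski and H. Yagi, Quantization of binary-input discrete memoryless channels, arXiv:1107.5637.
13. Y. A. Reznik, A quantization problem posed by adaptive streaming, arXiv:2609.03745.
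14. A. Aggarwal, B. Schieber and T. Tokuyama, Discrete Comput. Geom. **12**, 263 (1994).
15. K. Iwata and S. Ozawa, Quantizer design for outputs of binary-input discrete memoryless channels using SMAWK algorithm, Proc. IEEE ISIT (2014).
16. R. B. Griffiths and W. Chou, Phys. Rev. Lett. **56**, 1929 (1986).
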